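\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\tf}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{The Computational Price of Weight Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

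\begin{document}
\maketitle

\begin{abstract}
Weight sharing confines the weight matrix of a neural network to a known $d$-dimensional subspace. A number of examples proportional to $d$ is known to suffice for one hidden-layer networks once an accurate initial point is supplied. We determine how many examples a polynomial-time learner needs without that point. For \emph{every} subspace, we learn any well-conditioned ReLU network with normalized rows from $\tilde O(d^2)$ Gaussian examples. The width and the input dimension enter only through logarithms. The algorithm starts from zero, converges linearly, and tolerates label noise. For noisy labels, the standard noisy XOR hypothesis implies that the exponent $2$ cannot be lowered, even for orthogonal weight matrices and arbitrary predictors. More generally, if the $\ell$th tensor powers of the rows are well conditioned, which allows more neurons than inputs, then the optimal exponent is $\ell+1$.
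\end{abstract}

\section{Introduction}

Many neural architectures have far fewer parameters than connections. Convolutional and equivariant layers reuse one filter at many positions \cite{RSP}, and hashed layers tie weights together at random \cite{hash}. Such layers save memory. They should also save data, since a model with $d$ parameters ought to be learnable from about $d$ examples, however wide it is.

Oymak \cite{Oymak} studied this question by viewing a weight-sharing layer as a fully-connected layer whose $h\times p$ weight matrix lies in a known subspace $\Cc$. He showed that projected gradient descent converges linearly with a sample size proportional to $d=\dim\Cc$, provided that it starts within relative distance about $1/h$ of the truth. He left open whether the constraint can also be used to \emph{find} such a starting point from little data. General tensor methods ignore the constraint, so their sample size grows polynomially with $h$ and $p$. Methods that exploit the constraint have been tailored to particular convolutional patterns.

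This paper settles the worst-case exponent of $d$ for normalized networks with ReLU-type activations. We consider $y=o^T\sigma(Wx)+\xi$, where $x$ is Gaussian, $W\in\Cc$ has unit rows, and $\xi$ is noise.

\smallskip
\noindent$\bullet$ {\bf Global convergence for every subspace:} If $W$ has full row rank and condition number at most $\kappa$, a polynomial-time algorithm recovers its rows from $d^2\,\mathrm{poly}(\kappa,\log p)$ examples. It needs no initial point, and $\Cc$ need not be random, incoherent or symmetric. Without noise, each further batch of this size halves the error.

\noindent$\bullet$ {\bf A matching lower bound:} Under the noisy $4$-XOR hypothesis, no polynomial-time algorithm learns all these networks from $d^{2-\gamma}$ noisy examples, for any $\gamma>0$. Exhaustive search learns the hard instances from $\tilde O(d)$ examples. Thus the parameter count does not give the sample complexity of efficient learning.

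\noindent$\bullet$ {\bf More neurons than inputs:} If the $\ell$th tensor powers of the rows are well conditioned, both results hold with exponent $\ell+1$. In particular, under the corresponding XOR hypotheses, no single polynomial in $d$ suffices for all $\ell$.

\noindent$\bullet$ {\bf Application to CNNs:} A layer with $N$ filters of width $b$ is learned from $\tilde O(Nb^{\ell+1})$ examples, with any stride and any overlap.

\subsection{Related Works}

The closest work is \cite{Oymak}. It treats more general constraint sets, but its guarantee is local and its sample bound contains a factor $\kappa^{O(h)}$. Lin, Song and Yang \cite{LSY} prove local convergence for hashed networks. Statistical bounds for weight sharing, such as those in \cite{BC}, do not address computation.

Global guarantees are known for non-overlapping convolutions \cite{ZSD,CG} and for a single filter with overlaps \cite{GKM,DG}. Some of these achieve better exponents than ours for their patterns. We know of no earlier global recovery guarantee for general subspaces whose sample size is governed by $d$. For unconstrained networks, tensor methods succeed under conditioning assumptions \cite{JSA,ZSJBD,ATV}. Recent algorithms remove these assumptions when the output weights are positive \cite{DDWZ,Zheng}. All of these unconstrained methods use a number of samples that grows polynomially with the size of the network.

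Our estimator builds on nuclear norm relaxations of square unfoldings \cite{MHWG} and of shared filters \cite{ZLW}. Its halving by leverage is in the spirit of \cite{Tal}. Our decomposition routine uses random contractions and spectral clipping, as do the robust versions of Jennrich's algorithm in \cite{MSS,SS}. We need a guarantee that is linear in the Frobenius error at every scale, for signed non-orthogonal components, and we prove one below.

Random constraint satisfaction was used to show sample--time tradeoffs for halfspaces in \cite{DLS} and for tensor completion in \cite{BM}. The sum over sign patterns in our reduction appears in \cite{GGJKK}, where it hides a subset of the inputs. Here it makes a group of neurons compute a parity of the \emph{parameters}.

\section{Problem Statement}

We observe independent copies of $(x,y)$, where
\[
x\sim\Nn(0,I_p),\qquad y=f(x)+\xi,\qquad f(x)=\sum_{j=1}^h o_j\,\sigma(\ip{w_j}{x}).
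\]
The noise obeys $\E[\xi\mid x]=0$ and $\E[\xi^2\mid x]\le\nu^2$. The vectors $w_j$ are the rows of $W\in\R^{h\times p}$, and $O=\diag(o)$. We fix an integer $\ell\ge1$ and put $k=\ell+1$. The case $\ell=1$ is the full row rank regime of \cite{Oymak}.

\begin{assumption}[Activation]\label{as:act}
We have $\sigma(t)=\alpha_0+\alpha_1t+\varphi(t)$, where $\varphi$ is even and Lipschitz and has Gaussian mean zero. The coefficients $c_q$ of $\varphi$ in the orthonormal Hermite basis satisfy $c_{2k}\ne0$.
\end{assumption}

ReLU and leaky ReLU qualify for every $\ell$, since all even Hermite coefficients of $|t|$ are nonzero. Softplus qualifies for $\ell=1$: its second derivative decreases in $|t|$, so $\E[\sigma''(g)(g^2-1)]<0$ for $g\sim\Nn(0,1)$.

For matrices $A,B$ with rows $a_j,b_j$, let $A*B$ have rows $a_j\otimes b_j$. Let $W^{(m)}$ have rows $w_j^{\otimes m}$, and write $\smin(A)^2=\lambda_{\min}(AA^T)$.

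\begin{assumption}[Network]\label{as:net}
The rows of $W$ are unit vectors. Both $W$ and $OW$ lie in a known subspace $\Cc\subset\R^{h\times p}$ of dimension $d$. For a known $\kappa\ge1$,
\begin{equation}\label{eq:cond}
\|W\|\le\kappa,\qquad \smin(W^{(\ell)})\ge1/\kappa,\qquad 1/\kappa\le|o_j|\le1 .
\end{equation}
\end{assumption}

When $o$ is known, as in \cite{Oymak}, the condition on $OW$ is met by replacing $\Cc$ with $\Cc+O\Cc$, which at most doubles $d$. For ReLU, known row norms can be moved into $o$. Section \ref{sec:cnn} shows that unknown filter norms can be moved there too.

\subsection{What Is Recovered}

Split the network into an affine part and an even part:
\[
f(x)=\ip{u}{(1,x)}+F_{W,o}(x),\qquad F_{W,o}(x)=\sum_j o_j\varphi(\ip{w_j}{x}).
\]
Here $u=(\alpha_0\sum_jo_j,\ \alpha_1W^To)$ lies in the known space $\Ac=\R\times\{B^T\one:B\in\Cc\}$, whose dimension is at most $d+1$. The even part is unchanged by permuting neurons or negating rows. We therefore use the pseudometric
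\[
\dist\big((\hat W,\hat o),(W,o)\big)^2=\min_{\pi}\sum_{j=1}^h\Big(\min_{\pm}\|\hat w_{\pi(j)}\pm w_j\|^2+|\hat o_{\pi(j)}-o_j|^2\Big),
\]
where $\pi$ ranges over permutations. Our predictor is $\hat f(x)=\ip{\hat u}{(1,x)}+F_{\hat W,\hat o}(x)$. The rows of $\hat W$ come in arbitrary order, so $\hat W$ need not lie in $\Cc$.

\smallskip
\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $A^+$ is the pseudoinverse. Constants $c,C>0$ depend only on $\ell$ and $\sigma$. We take $p\ge2$ and a failure probability $\delta\le1/2$. We write $a\lesssim b$ for $a\le(2\kappa\log(p/\delta))^Cb$. Note that \eqref{eq:cond} gives $h\le p^\ell$. We do not track numerical precision: spectral decompositions, convex programs and Gaussian draws are treated as exact.

\section{Main Results}

\subsection{Lifted Dimension}

Our sample bound depends on how quickly $\Cc$ grows under row-wise products.

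\begin{definition}[Lifted dimension]
Let $\Cc^{(m)}$ be the span of $\{B_1*\cdots*B_m:B_i\in\Cc\}$. The lifted dimension of $\Cc$ is $D=\max_{1\le m\le\ell+1}\dim\Cc^{(m)}$.
\end{definition}

Multilinearity gives $D\le d^{\ell+1}$. Table \ref{tab} lists some cases in which $D$ is smaller.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Model}&{\bf Parameters}&{\bf Bound on $D$}\\\hline
Arbitrary subspace&$d$&$d^{\ell+1}$\\\hline
$N$ filters of width $b$&$Nb$&$Nb^{\ell+1}$\\\hline
Known mask, $b$ weights per row&$hb$&$hb^{\ell+1}$\\\hline
\end{tabular}
\caption{Lifted dimensions of some compact models.}\label{tab}
\end{table}

\subsection{Global Convergence}

Assumptions \ref{as:act} and \ref{as:net} hold throughout this subsection. The algorithm alternates between estimating the tensor
\[
T=\sum_{j=1}^h o_jw_j^{\otimes 2k}
\]
and decomposing it. Its iterates are kept well conditioned in the following sense.

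\begin{definition}[Regular pair]
Let $K=4\kappa^2$. A pair $(\hat W,\hat o)\in\R^{h\times p}\times[-1,1]^h$ is regular if the following hold.
\begin{itemize}
\item Each row $\hat w_j$ is a unit vector, or else $\hat w_j=0$ and $\hat o_j=0$.
\item $\|\hat W\|\le K$, and the nonzero rows of $\hat W^{(\ell)}$ form a matrix with $\smin\ge1/K$.
\end{itemize}
The zero pair is regular.
\end{definition}

\subsubsection{Estimating the Tensor}

The first result says that, without noise, about $D$ samples estimate $T$ to a small fraction of the current error, whatever that error is.

\begin{theorem}\label{thm:est}
Suppose we are given $\eta>0$, a regular pair within distance $\eta$ of $(W,o)$, and $\hat u\in\Ac$ with $\|\hat u-u\|\le\eta$. From $n$ fresh samples one can compute, in polynomial time, a symmetric tensor $\tilde T$ and a vector $\tilde u\in\Ac$ such that, with probability at least $1-\delta$,
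\[
\tf{\tilde T-T}^2\lesssim\eta(\eta+\nu)\sqrt{D/n},\qquad \|\tilde u-u\|\lesssim(\eta+\nu)\sqrt{D/n}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The square unfolding of $T$ is a product of two matrices from $\Cc^{(k)}$. Least squares over the span of such products would cost $D^2$ samples. A nuclear norm constraint reduces this to $D$ when leverage is evenly spread, which may fail for an arbitrary subspace. We split the inner dimension of the product into logarithmically many pieces. A piece with high leverage has low dimension, so a factor of bounded spectral norm puts little mass on it, and the two effects cancel. To make the error scale with $\eta$, we write the \emph{residual} tensor as a sum of four such products, each with one factor of size about $\eta$. Appendix \ref{app:est} gives the proof.
\end{proof}

\subsubsection{Stable Decomposition}

The error in $\tilde T$ may be as large as a small multiple of $\sqrt h$, which is enough to erase many neurons. The next result, proved in Appendix \ref{app:dec}, places no restriction on its size.

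\begin{theorem}\label{thm:dec}
Given any symmetric tensor $\tilde T$ of order $2k$, a polynomial-time algorithm returns a regular pair such that, with probability at least $1-\delta$,
\[
\dist\big((\hat W,\hat o),(W,o)\big)\lesssim\tf{\tilde T-T}.
\]
\end{theorem}

\subsubsection{Convergence from Zero}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\eps\le1$ and $L=\log(2\kappa p/\eps)$. There is an algorithm that takes $\Cc,h,\kappa,\nu,\eps,\delta$ and
\[
n\ \ge\ \big(2\kappa\log(pL/\delta)\big)^C\,D\,\Big(L+\frac{\nu^2}{\eps^2}\Big)
\]
samples, and runs in time polynomial in $n$ and $p$. With probability at least $1-\delta$, its output satisfies
\[
\dist\big((\hat W,\hat o),(W,o)\big)\le\eps\qquad\text{and}\qquad\|\hat f-f\|_{L^2}\le\eps .
\]
\end{theorem}

\begin{proof}
Start from $\hat W=0$, $\hat o=0$ and $\hat u=0$. These meet the hypotheses of Theorem \ref{thm:est} with $\eta=Ch$. In each round, apply Theorem \ref{thm:est} to a fresh batch of $n_\eta$ samples, replace $\hat u$ by $\tilde u$, and apply Theorem \ref{thm:dec} to $\tilde T$. Use failure probability $\delta/(CL)$ in each call. For $\Theta=(2\kappa\log(pL/\delta))^C$, the two new squared errors are at most
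\[
\Theta\,\eta(\eta+\nu)\sqrt{D/n_\eta}\qquad\text{and}\qquad\Theta\,(\eta+\nu)^2D/n_\eta .
\]
Both are at most $\eta^2/4$ for $n_\eta=\lceil16\Theta^2D(1+\nu/\eta)^2\rceil$. The new pair is regular, so the next round can use $\eta/2$. After $O(L)$ rounds we have $\eta\le\eps/(CK)$, and Lemma \ref{lem:lip} bounds the prediction error. The terms $\nu^2/\eta^2$ form a geometric series, which gives the stated total.
\end{proof}

The natural scale of the problem is $\sqrt h$: we have $\tf W=\sqrt h$, and $f$ has variance of order $h$ for fixed $\kappa$. With noise level $\nu=\nu_0\sqrt h$, error $\eps_0\sqrt h$ is reached by stopping the same iteration earlier. This takes $\tilde O(d^{\ell+1}(1+\nu_0^2/\eps_0^2))$ samples.

\subsection{Optimality of the Exponent}

An $r$-XOR instance has $m$ independent clauses $S_b$, each a uniformly random ordered $r$-tuple of distinct elements of $[d]$, and labels $z_b\in\{\pm1\}$. In the \emph{null} case the labels are independent and uniform. In the \emph{planted} case, $\theta\in\{\pm1\}^d$ is uniform and $z_b$ equals $\prod_{i\in S_b}\theta_i$, flipped independently with probability $1/4$.

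\begin{assumption}[Noisy $r$-XOR]\label{as:xor}
For every $\gamma\in(0,1)$ and $m=\lceil d^{r/2-\gamma}\rceil$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/2$ for all large $d$.
\end{assumption}

This standard hypothesis goes back to \cite{Feige,Alek}. It is supported by sum-of-squares lower bounds \cite{KMOW}; see \cite{BH} for a recent account.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:act} holds, and Assumption \ref{as:xor} holds for $r=2\ell+2$. There are constants $\kappa,c,C$, with $\kappa=1$ when $\ell=1$, such that for every $\gamma>0$ no polynomial-time algorithm has the following guarantee.

For every subspace of dimension at most $d$ and every network obeying Assumption \ref{as:net} with $o=\one$, given $d^{\ell+1-\gamma}$ samples with independent Gaussian noise of variance $\nu^2=Ch\log d$, it returns a polynomial-time computable predictor with $\|\hat f-f\|_{L^2}^2\le ch$ with probability at least $2/3$.

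This remains true when $h$ and $p$ are bounded by a fixed polynomial in $d$.
\end{theorem}

Our algorithm solves the same task with $\tilde O(d^{\ell+1})$ samples, so the exponent is tight.

\begin{proof}[Proof sketch]
Multiply the columns of a $4\times4$ Hadamard matrix by four sign parameters. Up to order and sign, the resulting rows depend only on the product of the parameters. Four neurons can therefore encode one XOR clause. The linear part of ReLU would reveal individual parameters, so we remove this dependence with a rank-$d$ correction that keeps $W$ orthogonal. Repeating each clause makes the effect of the correction on the even part statistically invisible. Finally, we turn the clause noise into independent label noise. Appendix \ref{app:lower} gives the proof.
\end{proof}

\section{Application to Convolutional Networks}\label{sec:cnn}

A \emph{filter bank} with unknown filters $\theta_1,\dots,\theta_N\in\R^b$ and unknown gains $\gamma_1,\dots,\gamma_N$ computes
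\[
f(x)=\sum_{j=1}^h\bar o_j\,\gamma_{i(j)}\,\mathrm{ReLU}(\ip{E_j\theta_{i(j)}}{x}).
\]
The assignment $i(j)$, the pooling weights $\bar o_j$ and the isometries $E_j\in\R^{p\times b}$ are known. Convolutions are the case in which $E_j^T$ extracts a patch. Known masks are the case $N=h$. By homogeneity we may take the filters to be unit vectors and absorb their norms into the gains.

\begin{corollary}
If the normalized filter bank satisfies \eqref{eq:cond}, then Theorem \ref{thm:main} applies with $D\le(\ell+2)Nb^{\ell+1}$.
\end{corollary}

\begin{proof}
Let $\Cc_0$ be the space of weight matrices obtained as the filters vary. Rescaling filters preserves $\Cc_0$, so $\Cc=\Cc_0+\diag(\bar o)\Cc_0$ contains both $W$ and $OW$. An element of $\Cc_0^{(m)}$ has rows $E_j^{\otimes m}v_{i(j)}$ for some $v_1,\dots,v_N\in\R^{b^m}$. Since $\Cc^{(m)}=\sum_{t=0}^m\diag(\bar o)^t\Cc_0^{(m)}$, its dimension is at most $(m+1)Nb^m$.
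\end{proof}

\subsection{Conditioning of overlapping filters}

A one-dimensional convolution with stride $s$ has at most $\Delta=N\lceil b/s\rceil$ nonzero entries in each column. If no two shifted filters are parallel, the next lemma bounds the required order $\ell$ and the singular values in \eqref{eq:cond} independently of the input length.

\begin{lemma}
Suppose $W$ has unit rows and at most $\Delta$ nonzero entries per column, and $|\ip{w_i}{w_j}|\le\mu$ for $i\neq j$. Then $\|W\|^2\le\Delta$, and $\smin(W^{(\ell)})^2\ge1-\Delta\mu^{\ell-2}$ for $\ell\ge3$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz on the support of each row gives $\|Wx\|^2\le\Delta\|x\|^2$. Hence $\sum_{j\ne i}|\ip{w_i}{w_j}|^\ell\le\mu^{\ell-2}\|Ww_i\|^2\le\Delta\mu^{\ell-2}$. Apply Gershgorin's theorem to the Gram matrix of $W^{(\ell)}$.
\end{proof}

\section{Conclusions}

For normalized, well-conditioned networks, every linear weight-sharing scheme permits efficient learning with a sample size that is nearly independent of width and input dimension. The worst-case cost is $d^{\ell+1}$ samples, and under the noisy XOR hypothesis this cost is unavoidable.

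Three questions remain. Our lower bound uses label noise, so a smaller exponent may be possible with exact labels. For a general subspace we need the row norms to be known. Finally, odd activations such as $\tanh$ are not covered; for these the natural conjecture is the exponent $\ell+1/2$. We have not optimized the running time or the powers of $\kappa$.

\appendix

\section{Preliminaries}

\subsection{Row-wise products}

The Gram matrix of $A*B$ is the entrywise product $AA^T\circ BB^T$. Schur's product theorem therefore gives
\begin{equation}\label{eq:schur}
\|A*B\|\le\|A\|\max_j\|b_j\|,\qquad\smin(A*B)\ge\smin(A)\min_j\|b_j\|,
\end{equation}
and the same bounds hold for $B*A$. Thus, for unit rows, $\|W^{(m)}\|\le\|W\|$ and $\smin(W^{(m)})$ is nondecreasing in $m$. A $2\times2$ principal submatrix of the Gram matrix shows that $1-|\ip{w_i}{w_j}|^\ell\ge\smin(W^{(\ell)})^2$. Hence
\begin{equation}\label{eq:sep}
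1-\ip{w_i}{w_j}^2\ge\smin(W^{(\ell)})^2/\ell\qquad(i\ne j).
\end{equation}

\subsection{Dependence of the network on its weights}

Let $H_q(x)$ be the normalized Hermite tensor. For a unit vector $w$, $\ip{w^{\otimes q}}{H_q(x)}$ is the $q$th orthonormal Hermite polynomial of $\ip wx$. The map $S\mapsto\ip S{H_q}$ is an isometry from symmetric tensors into $L^2$, and different orders are orthogonal. With $T_q=\sum_jo_jw_j^{\otimes q}$,
\begin{equation}\label{eq:herm}
F_{W,o}=\sum_{q\ge2\text{ even}}c_q\ip{T_q}{H_q}.
\end{equation}
Define $\hat T_q$ in the same way from $(\hat W,\hat o)$.

\begin{lemma}\label{lem:lip}
If a regular pair $(\hat W,\hat o)$ is within distance $\eta$ of $(W,o)$, then for even $q\ge2$,
\[
\tf{T_q-\hat T_q}\le C\sqrt qK\eta,\qquad\|F_{W,o}-F_{\hat W,\hat o}\|_{L^2}\le CK\eta,\qquad\|F_{W,o}-F_{\hat W,\hat o}\|_{L^4}\le C\sqrt h\,\eta .
\]
\end{lemma}

\begin{proof}
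Align the rows optimally, so that $\ip{w_j}{\hat w_j}\ge0$. By \eqref{eq:schur}, replacing $o$ with $\hat o$ changes $T_q$ by at most $K\eta$. We may then drop the indices with $\hat w_j=0$.

Let $w_j(t)$ be the normalization of $(1-t)w_j+t\hat w_j$, a vector of length at least $1/\sqrt2$. Then $\|W(t)\|\le\sqrt2K$. The derivatives $v_j=\dot w_j(t)$ satisfy $v_j\perp w_j(t)$ and $\sum_j\|v_j\|^2\le2\eta^2$. For $q=2$, the derivative of $\sum_j\hat o_jw_j(t)^{\otimes q}$ has norm at most $4K\eta$. For $q\ge4$, put $G=W(t)W(t)^T$ and suppress $t$. The squared norm of the derivative is
\[
\sum_{i,j}\hat o_i\hat o_j\Big(qG_{ij}^{q-1}\ip{v_i}{v_j}+q(q-1)G_{ij}^{q-2}\ip{v_i}{w_j}\ip{w_i}{v_j}\Big).
\]
We have $|\ip{v_i}{w_j}|\le\|v_i\|(1-G_{ij}^2)^{1/2}$, and $(q-1)g^{q-4}(1-g^2)\le3$ for $|g|\le1$. The sum is therefore at most
\[
4q\sum_{i,j}G_{ij}^2\|v_i\|\|v_j\|\le8q\|G\circ G\|\eta^2\le16qK^2\eta^2 .
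\]
Integrating over $t$ proves the first bound. The second follows from \eqref{eq:herm} and $\sum_qqc_q^2=\E\varphi'(g)^2\le C$. For the third, use the triangle inequality, since the $j$th summand has $L^4$ norm at most $C(\|w_j-\hat w_j\|+|o_j-\hat o_j|)$.
\end{proof}

\subsection{Results used from the literature}

\begin{fact}[{\cite[Corollary 3.1]{Minsker}}]\label{f:mean}
Let $Y$ be a random $a\times b$ matrix, and let $v^2\ge\max\{\|\E YY^T\|,\|\E Y^TY\|\}$ be known. From $n$ independent copies one can compute, in polynomial time, a matrix $\hat Y$ such that $\|\hat Y-\E Y\|\le v\sqrt{2\log(2(a+b)/\delta)/n}$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[{Hypercontractivity \cite[Chapter 5]{Janson}}]\label{f:hyp}
A polynomial $P$ of degree at most $q$ in Gaussian variables satisfies $\|P\|_{L^t}\le(t-1)^{q/2}\|P\|_{L^2}$ for $t\ge2$.
\end{fact}

\begin{fact}[\cite{AV}]\label{f:km}
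Given finitely many weighted points in Euclidean space, a polynomial-time algorithm selects $h$ of them as centers. Its expected $h$-means cost is at most $8(\log h+2)$ times the optimum over all choices of $h$ centers.
\end{fact}

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

\subsection{Estimating a factorized tensor}

\begin{definition}
A symmetric tensor $X$ of order $2k$ is $(D,\beta)$-factorized if $X=\sum_{i=1}^4\Lambda_i(U_i^TV_i)$, where:
\begin{itemize}
\item the $\Lambda_i$ are known linear maps into the symmetric tensors that do not increase the Frobenius norm;
\item the unknown matrices $U_i,V_i$ lie in known subspaces of dimension at most $D$;
\item $\|U_i\|\le1$ and $\tf{V_i}\le\beta$, with $\beta$ known.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:bil}
Let $X$ be $(D,\beta)$-factorized, with factors that have at most $M$ rows. Suppose that $(x,r)$ satisfies $\E[rH_{2k}(x)]=X$ and, for a known $s$,
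\[
\E\big[r^2\ip S{H_{2k}(x)}^2\big]\le s^2\tf S^2\qquad\text{for all symmetric }S.
\]
From $n$ independent copies of $(x,r)$ one can compute, in polynomial time, a symmetric $\hat X$ such that, with probability at least $1-\delta$,
\[
\tf{\hat X-X}^2\le C\beta s\log(2M)\sqrt{D\log(2DM/\delta)/n}.
\]
\end{lemma}

\begin{proof}
Consider one term $\Lambda(U^TV)$, with known subspaces $\mathcal U\ni U$ and $\mathcal V\ni V$. We first split the inner dimension. Set $P_0=I$. Given an orthogonal projector $P_t$ of rank $m_t>0$, choose Frobenius-orthonormal bases $(A_a)$ of $P_t\mathcal U$ and $(B_b)$ of $P_t\mathcal V$. Put
\[
\Sigma_t=\sum_aA_aA_a^T+\sum_bB_bB_b^T .
\]
This matrix has trace at most $2D$, and its range lies in that of $P_t$. Let $P_{t+1}$ project onto its eigenvectors with eigenvalue above $4D/m_t$. Then $m_{t+1}<m_t/2$, so the process ends after at most $\log_2(2M)$ steps. The projectors $Q_t=P_t-P_{t+1}$ satisfy
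\[
\sum_tQ_t=I,\qquad\|Q_t\Sigma_tQ_t\|\le4D/m_t .
\]

Using the bases of step $t$, define $\Psi_t(Z)=\sum_{a,b}Z_{ab}\Lambda(A_a^TQ_tB_b)$. Let $Z_t^\star$ be the outer product of the coordinate vectors of $P_tU$ and $P_tV$. Then $\Lambda(U^TQ_tV)=\Psi_t(Z_t^\star)$. Since $\|U\|\le1$,
\[
\|Z_t^\star\|_*=\tf{P_tU}\tf{P_tV}\le\beta\sqrt{m_t}.
\]

The random matrix $Y_t=r\,\Psi_t^*(H_{2k}(x))$ has mean $\Psi_t^*(X)$. For a unit vector $z$, let $A=\sum_az_aA_a$, so that $\tf A=1$. Then
\[
\E\|Y_t^Tz\|^2\le s^2\sum_b\tf{A^TQ_tB_b}^2\le s^2\operatorname{tr}(A^TQ_t\Sigma_tQ_tA)\le4s^2D/m_t .
\]
The same argument bounds $\E\|Y_tz\|^2$. Fact \ref{f:mean} and a union bound give estimates with
\[
\|\hat Y_t-\Psi_t^*(X)\|\le Cs\sqrt{D\log(2DM/\delta)/(m_tn)}
\]
for all steps of all four terms simultaneously.

From now on let $t$ range over all these steps. Minimize the convex function
\[
\frac12\Big\|\sum_t\Psi_t(Z_t)\Big\|_F^2-\sum_t\ip{Z_t}{\hat Y_t}\qquad\text{subject to}\quad\|Z_t\|_*\le\beta\sqrt{m_t}\ \text{ for all }t,
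\]
and put $\hat X=\sum_t\Psi_t(\hat Z_t)$. Comparing the minimizer with the feasible point $(Z_t^\star)$ gives
\[
\frac12\tf{\hat X-X}^2\le\sum_t\ip{\hat Z_t-Z_t^\star}{\hat Y_t-\Psi_t^*(X)}\le\sum_t2\beta\sqrt{m_t}\,\|\hat Y_t-\Psi_t^*(X)\|.
\]
The factors $\sqrt{m_t}$ cancel, which proves the lemma.
\end{proof}

\subsection{The residual tensor is factorized}

\begin{lemma}\label{lem:fac}
Let $(\hat W,\hat o)$ be a known regular pair within distance $\eta$ of $(W,o)$, and let $\hat T=\hat T_{2k}$. Then $T-\hat T$ is $(D+1,\beta)$-factorized with $\beta\lesssim\eta$. The maps and subspaces can be computed in polynomial time.
\end{lemma}

\begin{proof}
View tensors of order $2k$ as $p^k\times p^k$ matrices. Let $\hat U$ consist of the nonzero rows of $\hat W^{(k)}$, and let $P=\hat U^+\hat U$ project onto their span. For the zero pair, $P=0$.

Let $2m$ be the even number among $\ell$ and $\ell+1$. Write an index in $[p]^k$ as $(a,b)\in[p]^{k-m}\times[p]^m$, and define the partial trace $(\Tr X)_{b,b'}=\sum_aX_{(a,b),(a,b')}$. Since the nonzero rows are unit vectors, $\Tr T=T_{2m}$ and $\Tr\hat T=\hat T_{2m}$. On symmetric tensors, consider the known linear map
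\[
\Lc(X)=\big(X(I-P),\ \Tr(PXP)\big).
\]

\emph{Step 1: $\Lc$ has a left inverse of norm $\lesssim1$.}
Let $X$ be a symmetric tensor with $\tf{\Lc(X)}\le1$. Then $\tf{X-PXP}\le2$. Write
\[
PXP=\hat U^T\Gamma\hat U=\sum_{i,j}\Gamma_{ij}\,\hat w_i^{\otimes k}\otimes\hat w_j^{\otimes k}.
\]
Exchanging one index of the first half with one index of the second half fixes $X$. Therefore
\[
\Big\|\sum_{i,j}\Gamma_{ij}\,\hat w_i^{\otimes\ell}\otimes\hat w_j^{\otimes\ell}\otimes(\hat w_i\otimes\hat w_j-\hat w_j\otimes\hat w_i)\Big\|_F\le4 .
\]
The Gram matrix of the vectors $\hat w_i^{\otimes\ell}\otimes\hat w_j^{\otimes\ell}$ is at least $K^{-4}I$. For $i\ne j$, the last factor has squared norm at least $2/(\ell K^2)$ by \eqref{eq:sep}. Hence the off-diagonal part of $\Gamma$ has Frobenius norm $\lesssim1$. Next,
\[
\Tr(PXP)=\sum_i\Gamma_{ii}\hat w_i^{\otimes2m}+\sum_{i\ne j}\Gamma_{ij}\ip{\hat w_i}{\hat w_j}^{k-m}\,\hat w_i^{\otimes m}\otimes\hat w_j^{\otimes m}.
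\]
The second sum has norm $\lesssim1$ because $\|\hat W^{(m)}\|\le K$, so the first sum does too. Since $2m\ge\ell$, the first sum has norm at least $K^{-1}(\sum_i\Gamma_{ii}^2)^{1/2}$. Thus $\tf\Gamma\lesssim1$, and $\tf X\le2+K^2\tf\Gamma\lesssim1$.

\emph{Step 2: $\Lc(T-\hat T)$ is made of four products.}
Put $U=W^{(k)}$ and $V=U(I-P)$. The $j$th row of $V$ has norm at most $\min_\pm\|w_j^{\otimes k}\pm\hat w_{\pi(j)}^{\otimes k}\|$, where $\pi$ is the optimal matching. So $\tf V\le k\eta$.

For $B\in\R^{h\times p^k}$, let $B^\flat$ be its reshaping with rows $(j,a)$ and columns $b$. Then $\Tr(B^TV)=(B^\flat)^TV^\flat$. Using $P\hat TP=\hat T$ and $T=PTP+PT(I-P)+(I-P)T$, we get
\begin{align*}
(T-\hat T)(I-P)&=(OU)^TV,\\
\Tr\big(P(T-\hat T)P\big)&=(T_{2m}-\hat T_{2m})-\big((OUP)^\flat\big)^TV^\flat-\Big[\big((OU)^\flat\big)^TV^\flat\Big]^T .
\end{align*}
Both $U$ and $OU=(OW)*W^{(\ell)}$ lie in $\Cc^{(k)}$. Every factor in the three displayed products is a known linear image of one of them, so it lies in a known subspace of dimension at most $D$.

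The left factors have bounded spectral norm. Indeed $\|OU\|\le\kappa$ and $\|(OU)^\flat\|=\|OW^{(m)}\|\le\kappa$. Also $OUP=R\hat U$ with $R=OU\hat U^+$ and $\|R\|\le\kappa K$. Thus $(OUP)^\flat=(R\otimes I)\hat U^\flat$ has norm at most $\kappa K^2$.

Finally, $T_{2m}=(OW^{(2m)})^T\one$, and $OW^{(2m)}\in\Cc^{(2m)}$ with $2m\le k$. So $T_{2m}-\hat T_{2m}$ lies in a known space of dimension at most $D+1$. Its norm is $\lesssim\eta$ by Lemma \ref{lem:lip}. We regard it as the product of the $1\times1$ matrix $1$ and a row vector.

Applying the left inverse from Step 1 to these four terms and rescaling proves the lemma.
\end{proof}

\subsection{Completing the proof}

Let $\rho=f-\hat f$. By Lemma \ref{lem:lip}, $\|\rho\|_{L^2}\le CK\eta$ and $\|\rho\|_{L^4}\le C\sqrt h\,\eta$. Put $\lambda=\lceil\log(2h)\rceil$. Interpolating between these two bounds gives
\[
\|\rho\|_{L^{2+2/\lambda}}\le CK\eta\,h^{1/(\lambda+1)}\le CK\eta .
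\]
For every polynomial $P$ of degree at most $2k$, H\"older's inequality and Fact \ref{f:hyp} now give
\begin{equation}\label{eq:noise}
\E\big[(y-\hat f(x))^2P(x)^2\big]\le\|\rho\|_{L^{2+2/\lambda}}^2\|P\|_{L^{2\lambda+2}}^2+\nu^2\|P\|_{L^2}^2\lesssim(\eta+\nu)^2\|P\|_{L^2}^2 .
\end{equation}
By \eqref{eq:herm}, the variable $r=(y-\hat f(x))/c_{2k}$ satisfies $\E[rH_{2k}(x)]=T-\hat T$. Apply Lemmas \ref{lem:fac} and \ref{lem:bil} with $s\lesssim\eta+\nu$ and $M\le hp^k$. Then $\tilde T=\hat T+\hat X$ obeys the first bound of the theorem.

For the second bound, project $(y-\hat f(x))(1,x)$ onto $\Ac$ and write it in an orthonormal basis. Its mean is $u-\hat u$, because the even parts have no Hermite components of order $0$ or $1$. Its expected squared norm is $\lesssim(\eta+\nu)^2(d+1)$ by \eqref{eq:noise}. Estimate the mean using Fact \ref{f:mean} and add the estimate to $\hat u$. \qed

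\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

Put $\eta=\tf{\tilde T-T}$ and $A=W^{(\ell)}$. It suffices to succeed with probability $2/3$. We can then run the procedure $O(\log(1/\delta))$ times and keep the output whose median distance to all the outputs is smallest. This at most triples the error bound, and each distance is computed by solving an assignment problem.

For a matrix $G\in\R^{p\times p}$ with independent standard Gaussian entries, contract two indices of $T$ with $G$. This gives the symmetric matrix
\[
T(G)=A^TO\diag(g)A,\qquad g_j=w_j^TGw_j .
\]
The $g_j$ are standard Gaussians with correlations $\rho_{ij}=\ip{w_i}{w_j}^2$. By \eqref{eq:sep}, $1-\rho_{ij}^2\ge1/(\ell\kappa^2)$ for $i\ne j$. Also $\E\tf{\tilde T(G)-T(G)}^2=\eta^2$.

Draw independent matrices $G_s,G_s',G_s''$ for $s\le J=\lceil C\log(2h)\rceil$. Let $M(G)$ be $\tilde T(G)$ with its eigenvalues clipped to absolute value at most $C\kappa^2\sqrt{\log(2h)}$. With probability at least $0.98$, every drawn $T(G)$ obeys this spectral bound and lies within $C\sqrt J\eta$ of $\tilde T(G)$. Clipping is a projection onto a convex set. So on this event, for all drawn $G$,
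\begin{equation}\label{eq:slices}
\|M(G)\|\lesssim1,\qquad\|T(G)\|\lesssim1,\qquad\tf{M(G)-T(G)}\lesssim\eta .
\end{equation}

\subsection{Making the components orthogonal}

Let $Z$ minimize the convex function
\[
\sum_{s\le J}\tf{M(G_s)ZM(G_s')-M(G_s')ZM(G_s)}^2\qquad\text{over}\quad\kappa^{-2}I\preceq Z\preceq\kappa^2I .
\]
For any feasible $Z$, replacing $M$ by $T$ changes each matrix inside the norm by $\lesssim\eta$, by \eqref{eq:slices}. With $Y=AZA^T$, the replaced matrix is
\begin{equation}\label{eq:comm}
A^TO\,\big[(g_{is}g_{js}'-g_{is}'g_{js})Y_{ij}\big]_{i,j}\,OA .
\end{equation}
The matrix $(A^TA)^++I-A^+A$ is feasible and gives $Y=I$, for which \eqref{eq:comm} vanishes. Hence at the minimizer each matrix \eqref{eq:comm} has Frobenius norm $\lesssim\eta$. By \eqref{eq:cond}, so does each bracketed matrix.

For $i\ne j$, the variable $g_{is}g_{js}'-g_{is}'g_{js}$ is $(1-\rho_{ij}^2)^{1/2}$ times a standard Laplace variable. Its absolute value exceeds $1/(2\sqrt\ell\kappa)$ with probability at least $1/2$. With probability at least $1-h^22^{-J}\ge0.99$, every pair has such an index $s$. The off-diagonal part of $Y$ then has Frobenius norm $\lesssim\eta$.

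Let $B$ have the unit rows $b_j=Y_{jj}^{-1/2}Z^{1/2}w_j^{\otimes\ell}$. Since $\kappa^{-2}\le Y_{jj}\le\kappa^2$, we have $\|B\|\le\kappa^3$ and $\tf{BB^T-I}\lesssim\eta$. The polar factor $Q$ of $B$ has orthonormal rows $q_j$, and $\tf{B-Q}\le\tf{BB^T-I}\lesssim\eta$. The computable matrices $\tilde S_s=Z^{1/2}M(G_s'')Z^{1/2}$ therefore satisfy
\begin{equation}\label{eq:S}
\tf{\tilde S_s-S_s}\lesssim\eta,\qquad\text{where}\quad S_s=\sum_j\lambda_{js}q_jq_j^T,\quad\lambda_{js}=o_jY_{jj}g_{js}'' .
\end{equation}
Put $\lambda_{0s}=0$ and $\tau=\kappa^{-4}\ell^{-1/2}$. Given $Z$ and distinct $i,j\in\{0,\dots,h\}$, the differences $\lambda_{is}-\lambda_{js}$ are independent over $s$. Each is a centered Gaussian with standard deviation at least $\tau$.

\subsection{Isolating the components}

For $a\in\{0,\dots,7\}$ define the periodic window
\[
\chi_a(\lambda)=\cos\Big(\frac\pi2\min\big\{1,\ \dist(8\lambda/\tau-a,\,8\mathbb Z)\big\}\Big).
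\]
These functions are nonnegative and $(4\pi/\tau)$-Lipschitz, and $\sum_a\chi_a^2=1$. For a word $\ab\in\{0,\dots,7\}^J$ let
\[
\Phi_\ab=\chi_{a_J}(S_J)\cdots\chi_{a_1}(S_1),
\]
and define $\tilde\Phi_\ab$ in the same way from the $\tilde S_s$. There are $8^J=(2h)^{O(1)}$ words, so we can compute every $\tilde\Phi_\ab$.

Two numbers can lie in a common window only if their difference is within $\tau/4$ of $\tau\mathbb Z$. For a Gaussian difference with standard deviation at least $\tau$, this has probability at most $2/3$. Indeed, by Poisson summation, its density modulo $\tau$ is at most $1+2\sum_{t\ge1}e^{-2\pi^2t^2}<4/3$ times the uniform density.

Hence, with probability at least $1-(h+1)^2(2/3)^J\ge0.99$, each word has $\prod_s\chi_{a_s}(\lambda_{js})\ne0$ for at most one $j\in\{0,\dots,h\}$. The index $j=0$, which represents the orthogonal complement of the $q_j$, occurs only for the all-zero word. Discard that word. For all other words we can write
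\begin{equation}\label{eq:words}
\Phi_\ab=\omega_\ab N_{j(\ab)},\qquad N_j=q_jq_j^T,\qquad\omega_\ab\ge0,\qquad\sum_{\ab:\,j(\ab)=j}\omega_\ab^2=1 .
\end{equation}

Let $e_\ab=\tf{\tilde\Phi_\ab-\Phi_\ab}$. For symmetric matrices $S,S'$ with eigenpairs $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$,
\[
\tf{\chi(S)-\chi(S')}^2=\sum_{i,j}\big(\chi(\lambda_i)-\chi(\lambda_j')\big)^2\ip{v_i}{v_j'}^2\le\mathrm{Lip}(\chi)^2\,\tf{S-S'}^2 .
\]
Also $\sum_a\tf{\chi_a(S)X}^2=\sum_a\tf{X\chi_a(S)}^2=\tf X^2$ for every $X$. Replace the factors of $\Phi_\ab$ one at a time and sum over the other letters with these identities. By \eqref{eq:S},
\begin{equation}\label{eq:tele}
\Big(\sum_\ab e_\ab^2\Big)^{1/2}\le\sum_{s\le J}\Big(\sum_a\tf{\chi_a(\tilde S_s)-\chi_a(S_s)}^2\Big)^{1/2}\lesssim\eta .
\end{equation}

\subsection{Recovering the rows}

Write $\tilde\Phi_\ab=\tilde\omega_\ab X_\ab$ with $\tilde\omega_\ab\ge0$ and $\tf{X_\ab}=1$. Then
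\[
|\tilde\omega_\ab-\omega_\ab|\le e_\ab,\qquad\max\{\omega_\ab,\tilde\omega_\ab\}\,\tf{X_\ab-N_{j(\ab)}}\le2e_\ab .
\]
Apply Fact \ref{f:km} to the points $X_\ab$ with weights $\tilde\omega_\ab^2$. The centers $N_1,\dots,N_h$ have cost at most $4\sum_\ab e_\ab^2$. So with probability at least $0.9$, the returned list $\mathcal K$ of $h$ centers has cost $\lesssim\eta^2$. All points and centers have unit norm, and hence
\[
\omega_\ab\dist(N_{j(\ab)},\mathcal K)\le4e_\ab+\tilde\omega_\ab\dist(X_\ab,\mathcal K).
\]
Squaring and summing, \eqref{eq:words} and \eqref{eq:tele} give $\sum_j\dist(N_j,\mathcal K)^2\lesssim\eta^2$.

The $N_j$ are $\sqrt2$ apart, so those within $1/2$ of $\mathcal K$ have distinct nearest centers. Match the other $N_j$ to the remaining centers arbitrarily. Each such match costs at most $4\le16\dist(N_j,\mathcal K)^2$. The centers can thus be numbered $\hat N_1,\dots,\hat N_h$ so that $\sum_j\tf{\hat N_j-N_j}^2\lesssim\eta^2$. Since $\tf{B-Q}\lesssim\eta$, the errors
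\[
\zeta_j=\tf{Z^{-1/2}\hat N_jZ^{-1/2}-Y_{jj}^{-1}w_j^{\otimes2\ell}}
\]
satisfy $\sum_j\zeta_j^2\lesssim\eta^2$.

Reshape $Z^{-1/2}\hat N_jZ^{-1/2}$ to size $p\times p^{2\ell-1}$, and let $\tilde w_j$ be its top left singular vector. Its best rank-one approximation is within $2\zeta_j$ of $Y_{jj}^{-1}w_j^{\otimes2\ell}$. So the component of $w_j$ orthogonal to $\tilde w_j$ has norm at most $2\kappa^2\zeta_j$. After aligning signs, $\tf{\tilde W-W}\lesssim\eta$. The numbering and the signs are used only in the analysis.

\subsection{Making the output regular}

Suppose first that $\ell=1$. Clip the singular values of $\tilde W$ to $[1/\kappa,\kappa]$. By Mirsky's inequality, this moves $\tilde W$ by at most $\tf{\tilde W-W}$. Then normalize the rows, which at most doubles the error again. The resulting $\hat W$ has singular values in $[\kappa^{-2},\kappa^2]$.

Now suppose that $\ell\ge2$. Clip the singular values from above at $\kappa$, set the rows of norm below $1/2$ to zero, and normalize the other rows. The resulting $W'$ satisfies $\|W'\|\le2\kappa$ and $\tf{W'-W}\lesssim\eta$. Let $\mathcal B$ be the set of $j$ with $\|w_j'-w_j\|>1/(4\ell\kappa^2)$, so that $|\mathcal B|\lesssim\eta^2$.

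Put $A'=W'^{(\ell)}$. Outside $\mathcal B$, telescope $A'-A$ into $\ell$ row-wise products. Each contains one factor $W'-W$ and, because $\ell\ge2$, at least one factor $W$ or $W'$. By \eqref{eq:schur}, their sum has spectral norm at most $1/(2\kappa)$. So the rows of $A'$ outside $\mathcal B$ have $\smin\ge1/(2\kappa)$. For every $v\in\R^h$ it follows that $\|v_{\mathcal B^c}\|\le2\kappa(\|A'^Tv\|+2\kappa\|v_{\mathcal B}\|)$, and therefore
\[
\|v\|^2\le8\kappa^2\|A'^Tv\|^2+33\kappa^4\|v_{\mathcal B}\|^2 .
\]
Consequently the semidefinite program
\[
\min\sum_jz_j\qquad\text{subject to}\quad z\ge0,\quad8\kappa^2A'A'^T+\diag(z)\succeq I
\]
has value at most $33\kappa^4|\mathcal B|$. Obtain $\hat W$ from $W'$ by setting the rows with $z_j>1/2$ to zero. There are $\lesssim\eta^2$ such rows, so the error remains $\lesssim\eta$. The remaining rows of $A'$ have $\smin\ge1/(4\kappa)$.

In both cases, choose $\hat o\in[-1,1]^h$, supported on the nonzero rows, to minimize $\tf{\sum_j\hat o_j\hat w_j^{\otimes2k}-\tilde T}$. The pair $(\hat W,\hat o)$ is regular. Let $o'$ be the restriction of $o$ to the nonzero rows. Then $\|o-o'\|\lesssim\eta$, and by Lemma \ref{lem:lip} the objective at $o'$ is $\lesssim\eta$. Hence
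\[
\|\hat o-o'\|\le K\Big\|\sum_j(\hat o_j-o_j')\hat w_j^{\otimes2k}\Big\|_F\lesssim\eta ,
\]
which completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $r=2\ell+2$, and assume without loss of generality that $\gamma<1$. Suppose a learner with the stated guarantee exists. Take an $r$-XOR instance with $d$ variables and $m=\lceil d^{\ell+1-\gamma/2}\rceil$ clauses. We will build a subspace of dimension at most $d+1$, so the learner uses $n=o(m)$ samples. Write $P_b=\prod_{i\in S_b}\theta_i$.

\subsection{A block that computes a parity}

Let $B$ have the $2^{r-2}$ rows $s/\sqrt r$, where $s\in\{\pm1\}^r$ satisfies $s_1s_2s_3=1$ and $s_4\cdots s_r=1$. Both groups of coordinates have odd size. So these patterns contain exactly one member of each antipodal pair in $\mathcal E=\{s:\prod_is_i=1\}$. Since $\varphi$ is even, for $t\in\{\pm1\}^r$ we get
\begin{equation}\label{eq:gadget}
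F_{B\diag(t),\one}=g_0+\Big(\prod_it_i\Big)g_1,\qquad g_e(x)=\frac14\sum_{s\in\{\pm1\}^r}\Big(\prod_is_i\Big)^e\varphi\Big(\frac{\ip sx}{\sqrt r}\Big).
\end{equation}
The function $g_1$ is Lipschitz and odd in $x_1$. It is nonzero, because $\E[g_1(x)x_1\cdots x_r]$ is a nonzero multiple of $c_r$.

We claim that $B^{(\ell)}$ has full row rank. Any function on the rows extends to a function $\psi$ on $\mathcal E$ with $\psi(-s)=(-1)^\ell\psi(s)$. Such a function is a combination of characters $\prod_{i\in S}s_i$ with $|S|\equiv\ell\pmod2$. On $\mathcal E$, a set and its complement give the same character, so we may take $|S|\le\ell+1$. By parity, $|S|\le\ell$. Multiplying by the even power $s_1^{\ell-|S|}$ turns the character into a monomial of degree $\ell$. Thus the columns of $B^{(\ell)}$ span all functions on the rows, which proves the claim.

It follows that $B$ obeys the spectral bounds in \eqref{eq:cond} with a constant $\kappa$. For $\ell\ge2$ we have $B^T\one=0$. For $\ell=1$, $B$ is a $4\times4$ orthogonal matrix and $B^T\one=(0,0,0,2)$.

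\subsection{The subspace}

Give each clause $R=d^2$ disjoint blocks of $r$ input coordinates, and label the coordinates of each block by the variables of the clause. Then $p=rmR$ and $h=2^{r-2}mR$. Let $\mathbf B$ be block diagonal with one copy of $B$ per block. Let $\Delta_\theta$ be the diagonal matrix with entry $\theta_i$ at each coordinate labeled $i$.

For $\ell\ge2$, set $\Pi=0$. For $\ell=1$, let $v_i$ be the indicator of the coordinates that are labeled $i$ and are fourth in their block, and let $\Pi$ project onto the span of the $v_i$. Define
\[
W_\theta=\mathbf B\big(\Delta_\theta(I-\Pi)+\Pi\big).
\]
This is affine in $\theta$. So it lies in a subspace $\Cc$ of dimension at most $d+1$ that is determined by the clauses.

Since $\Delta_\theta v_i=\theta_iv_i$, the matrices $\Delta_\theta$ and $\Pi$ commute, and the factor in parentheses is symmetric and orthogonal. For $\ell=1$, $W_\theta$ is therefore orthogonal. For $\ell\ge2$, it has the same Gram matrix as $\mathbf B$. In both cases Assumption \ref{as:net} holds.

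The vector $\mathbf B^T\one$ lies in the range of $\Pi$, so $W_\theta^T\one=\mathbf B^T\one$. Hence the affine part of the network $f_\theta$ does not depend on $\theta$. Also $\tf{W_\theta-\mathbf B\Delta_\theta}\le2\sqrt d$. By Lemma \ref{lem:lip} and \eqref{eq:gadget},
\begin{equation}\label{eq:ideal}
\|f_\theta-\bar f_\theta\|_{L^2}^2\le Cd,\qquad\text{where}\quad\bar f_\theta=f_0+\sum_{b=1}^mP_b\Gamma_b .
\end{equation}
Here $f_0$ is known, and $\Gamma_b$ is the sum of $g_1$ over the $R$ blocks of clause $b$. The variables $\Gamma_b(x)$ are independent, symmetric and subgaussian with parameter $C\sqrt R$. Their variance is at least $cR$. Comparing second and fourth moments gives $\E|\Gamma_b|\ge c_1\sqrt R$ for a constant $c_1>0$.

\subsection{Generating the samples}

We first make the clause noise Gaussian, using a simple form of the rejection kernels of \cite{BBH}. Let $\tau^2=C\log(d+1)$. Draw $t_b$ as the absolute value of an $\Nn(1,\tau^2)$ variable. Then draw a sign $\zeta_b$ with mean $\min\{1,2\tanh(t_b/\tau^2)\}$, and put $Y_b=t_b\zeta_bz_b$.

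For large $C$, with probability $1-o(1)$ we have $2\tanh(t_b/\tau^2)\le1$ for all $b$. In the planted case, the sign of $P_bY_b$ then has conditional mean $\tanh(t_b/\tau^2)$, exactly as for an $\Nn(1,\tau^2)$ variable. So $Y$ is within total variation distance $o(1)$ of $\Nn(P,\tau^2I)$.

Draw Gaussian inputs $x_1,\dots,x_n$, and form the $n\times m$ matrix $\mathbf\Gamma=(\Gamma_b(x_i))$. A matrix with independent centered entries of subgaussian parameter $v$ has norm $O(v(\sqrt n+\sqrt m))$ with probability $1-o(1)$ \cite[Theorem 4.4.5]{Ver}. Hence $\|\mathbf\Gamma\|^2\le C_1h$ with probability $1-o(1)$. If this bound fails, answer ``null''. Otherwise put $\nu^2=2C_1\tau^2h$ and generate the labels
\[
y=\big(f_0(x_i)\big)_{i\le n}+\mathbf\Gamma Y+\xi',\qquad\xi'\sim\Nn(0,\Sigma),\qquad\Sigma=\nu^2I-\tau^2\mathbf\Gamma\mathbf\Gamma^T\succeq\frac{\nu^2}2I .
\]
In the planted case, up to total variation distance $o(1)$, these are samples from $\bar f_\theta$ with independent $\Nn(0,\nu^2)$ noise. By \eqref{eq:ideal}, the Kullback--Leibler divergence between $n$ such samples and $n$ samples from $f_\theta$ is at most $Cnd/\nu^2=o(1)$.

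\subsection{The test}

Run the learner on $\Cc$ and these samples, stopping it if it exceeds its time bound. Estimate each number $\E[(\hat f-f_0)\operatorname{sign}\Gamma_b]$ using polynomially many fresh unlabeled Gaussian points, and let $\hat P_b$ be the sign of the estimate. Answer ``planted'' if $m^{-1}\sum_b\hat P_bz_b\ge1/4$.

\emph{Planted case.} With probability at least $2/3-o(1)$, we have $\|\hat f-\bar f_\theta\|_{L^2}^2\le3ch$. The functions $\operatorname{sign}\Gamma_b$ are orthogonal and have norm at most $1$, and
\[
\E[(\bar f_\theta-f_0)\operatorname{sign}\Gamma_b]=P_b\E|\Gamma_b| .
\]
By Bessel's inequality, replacing $\bar f_\theta$ with $\hat f$ changes at most $12ch/(c_1^2R)$ of these numbers by $c_1\sqrt R/2$ or more. For a small constant $c$, this count is at most $m/10$. Since $\|\hat f-f_0\|_{L^2}^2=O(h)$, Chebyshev's inequality makes all sampling errors smaller than $c_1\sqrt R/2$ with probability $1-o(1)$.

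Thus $\hat P_b=P_b$ for at least $9m/10$ clauses. Also $m^{-1}\sum_bP_bz_b=1/2+o(1)$ with probability $1-o(1)$. The test statistic is then at least $3/10-o(1)$. So the test answers ``planted'' with probability at least $2/3-o(1)$.

\emph{Null case.} Condition on the clauses and on inputs with $\|\mathbf\Gamma\|^2\le C_1h$. The $Y_b$ are independent and centered, with variance $1+\tau^2$. By data processing, and by comparison with the law of $y$ at $Y=0$, the mutual information satisfies
\[
I(z;\hat P)\le I(Y;y)\le\frac12\E\big[(\mathbf\Gamma Y)^T\Sigma^{-1}\mathbf\Gamma Y\big]\le\frac{(1+\tau^2)\tf{\mathbf\Gamma}^2}{\nu^2}\le n .
\]
If $\hat P$ were independent of $z$, Hoeffding's inequality would bound the probability of answering ``planted'' by $e^{-m/32}$. Data processing for the indicator of this event therefore bounds its true probability by $32(n+\log2)/m=o(1)$.

The test runs in polynomial time and has advantage at least $2/3-o(1)$. This contradicts Assumption \ref{as:xor}. \qed

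\medskip
The gap is purely computational. There are at most $2^d$ networks $f_\theta$, and their pairwise differences are centered and $O(\sqrt h)$-Lipschitz. For $n\ge d$, Bernstein's inequality and a union bound show that, with high probability, all their empirical squared losses are within $O(\nu^2\sqrt{d/n})$ of their means. Exhaustive least squares therefore reaches squared error $ch$ from $O(d\log^2d)$ samples.

\end{document}
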